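\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}

\title{Exact Sampling with Symmetric Minibatch Splitting:\\
The Optimal Scaling of Minibatch Hamiltonian Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the cost of Metropolis-adjusted Hamiltonian Monte Carlo (HMC) in dimension $d$ when each leapfrog step uses only one of $N$ minibatches. Suppose that the minibatch Hessians are bounded and strongly Lipschitz, and that the minibatch gradients are of size $O(\sqrt d)$. Then forward/backward sweeps give a constant acceptance rate with $O(N+N^{3/4}d^{1/4})$ minibatch evaluations per trajectory, against $O(Nd^{1/4})$ for full gradients. Up to logarithms, the same cost yields a sample within total variation distance $\varepsilon$ from a cold start. This extends to non-convex targets with a log-Sobolev inequality, with linear dependence on the condition number. The rate cannot be improved by any ordering of the minibatches chosen independently of the data. For $d\ge N$, omitting the Metropolis test does not improve it either. For nearly Gaussian targets in high dimension, the saving over full gradients rises from $N^{1/4}$ to $N^{1/2}$.
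\end{abstract}

\section{INTRODUCTION}

Bayesian computation on large datasets usually involves a choice between bias and cost. Metropolis-adjusted HMC preserves the posterior exactly and needs about $d^{1/4}$ leapfrog steps per trajectory (Beskos et al., 2013; Chen and Gatmiry, 2023), but every step reads all the data. Stochastic gradient methods read one of $N$ minibatches per step and converge to a perturbed distribution (Welling and Teh, 2011).

A natural compromise is to cycle through the minibatches inside a trajectory and apply one Metropolis test at the end. Splitting the Hamiltonian over subsets of the data is discussed by Neal (2011), and Cobb and Jalaian (2021) used a symmetric forward/backward version for Bayesian neural networks. Whether this saves work in high dimension has been doubted. Betancourt (2015) argued that subsampling destroys the favourable scaling of HMC. Paulin, Whalley, Chada and Leimkuhler (2025) found, in a regression example, that the adjusted method needed a stepsize one hundred times smaller than their unadjusted sampler, SMS-UBU.

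For SMS-UBU they proved second order bias. After rescaling to unit smoothness, their explicit bound is $O(N^2h^2\sqrt d)$ at stepsize $h$. Accuracy $\varepsilon$ is therefore guaranteed with $Nd^{1/4}\varepsilon^{-1/2}$ minibatch gradients per unit time, which is also the cost of the full-gradient integrator. This leaves open whether symmetric sweeps reduce the cost of sampling at all, and what it costs to remove their bias.

In this article we answer both questions for HMC. The exact sampler needs $1+(d/N)^{1/4}$ passes over the data per trajectory, in place of $d^{1/4}$. In effect, minibatching divides the dimension by the number of minibatches.

Our contributions are: (i) a non-asymptotic bound on the energy error of symmetric sweeps, without convexity or product structure; (ii) high-accuracy guarantees from warm and cold starts, at cost $N+N^{3/4}d^{1/4}$ up to condition number and logarithmic factors; and (iii) a matching lower bound for every data-independent ordering of the minibatches, which also limits the stepsize of the unadjusted chain.

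The closest results concern full gradients. Chen and Gatmiry (2023) proved the $d^{1/4}$ rate from a warm start, and Zhang, Altschuler and Chewi (2026) obtained it from a cold start. We recover these rates at $N=1$, and improve the resulting cost $Nd^{1/4}$ by a factor $\min(N,d)^{1/4}$. Metropolis corrections of stochastic gradient trajectories were also proposed by Zhang, Cooper and De Sa (2020) and by Garriga-Alonso and Fortuin (2021), without a scaling theory of this kind.

Our subject is an exactly invariant Markov chain that stores $O(d+N)$ numbers and does $O(d)$ arithmetic per minibatch gradient. We do not claim the best query complexity among all algorithms. Chen et al.\ (2026) sample finite sums to high accuracy by other methods. If computation between queries is unrestricted, $d^{o(1)}$ full gradients give constant accuracy for well-conditioned log-concave targets (OpenAI, 2026).

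Section~\ref{sec:method} describes the sampler, Section~\ref{sec:theory} states the results, and Section~\ref{sec:conc} concludes. The proofs are in the supplement.

\section{Methodology}\label{sec:method}

We first define leapfrog trajectories for an arbitrary ordering of the minibatches, and then specialize to symmetric sweeps.

\subsection{Hamiltonian dynamics with minibatch gradients}\label{sec:general}

The target on $\R^d$ is $\pi(dx)\propto e^{-f(x)}dx$, where $f=N^{-1}\sum_{i=1}^Nf_i$. Evaluating one $f_i$ or one $\nabla f_i$ has unit cost. Put $H(x,v)=f(x)+|v|^2/2$ and $\bar\pi\propto e^{-H}$. A leapfrog step with minibatch $i$ is
\begin{equation}\label{eq:step}
x\leftarrow x+\tfrac h2v,\qquad v\leftarrow v-h\nabla f_i(x),\qquad x\leftarrow x+\tfrac h2v .
\end{equation}
An \emph{ordering} is a probability law on sequences $(i_1,\dots,i_K)\in\{1,\dots,N\}^K$. From a position $x$, draw a sequence and an independent $v\sim\mathcal N(0,I_d)$, and take the corresponding $K$ steps to reach $(x',v')$. The unadjusted kernel $Q$ moves to $x'$. The adjusted kernel $P$ moves to $x'$ with probability $\min\{1,e^{H(x,v)-H(x',v')}\}$ and otherwise stays at $x$. An iteration of $P$ costs $K+N$.

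Each step preserves volume, and conjugating it by $v\mapsto-v$ gives its inverse. Hence $P$ is $\pi$-reversible whenever the ordering is invariant under reversal of the sequence.

\subsection{Symmetric Minibatch Splitting HMC (SMS-HMC)}

A \emph{sweep} draws a uniform permutation $(i_1,\dots,i_N)$ and takes $2N$ steps with the minibatches $i_1,\dots,i_N,i_N,\dots,i_1$.

\medskip
\noindent\fbox{\parbox{0.96\linewidth}{
\textbf{Algorithm 1} One iteration of SMS-HMC from $x$
\begin{enumerate}
\item Draw $v\sim\mathcal N(0,I_d)$.
\item From $(x,v)$, perform $L$ sweeps with independent permutations, reaching $(x',v')$.
\item Return $x'$ with probability $\min\{1,e^{H(x,v)-H(x',v')}\}$, and $x$ otherwise.
\end{enumerate}}}

\begin{remark}
Algorithm 1 is the adjusted sampler tested by Paulin et al.\ (2025), itself a variant of that of Cobb and Jalaian (2021), with full velocity refreshment and one further change. We redraw the permutation for every sweep, as their unadjusted method does, where their adjusted method keeps it for the whole trajectory. Shaw and Whalley (2025) study such randomized splittings in optimization.
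\end{remark}

\section{Theory}\label{sec:theory}

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix or tensor, and $\|Y\|_p=(\E|Y|^p)^{1/p}$. The letters $c,C$ and the notation $O(\cdot)$ stand for positive universal constants.

\subsection{Assumptions}

\begin{assumption}\label{a:smooth}
Each $f_i$ is $C^3$. For some $M>0$ and $\zeta\in[1/N,1]$, and all $i,x,y$,
\[
\|\nabla^2f_i(x)\|_{\op}\le M,\qquad |\nabla^2f_i(x)-\nabla^2f_i(y)|\le\zeta M^{3/2}|x-y|.
\]
\end{assumption}

The second inequality is the strongly Hessian Lipschitz condition of Chen and Gatmiry (2023), imposed on each minibatch. One can always arrange $\zeta\le1$ by enlarging $M$.

\begin{assumption}\label{a:noise}
For some $D\ge d$, for $X\sim\pi$ and all $p\ge2$,
\[
\Big\|\Big(\frac1N\sum_i|\nabla f_i(X)|^2\Big)^{1/2}\Big\|_p\le\sqrt{pMD}.
\]
\end{assumption}

\begin{remark}
If the $f_i$ are convex and share a minimizer $x^*$, then $D=O(d)$. This is the setting of Paulin et al.\ (2025), and a control variate at $x^*$ produces the shared minimizer. Indeed, $N^{-1}\sum_i|\nabla f_i|^2\le2M(f-f(x^*))$. Convexity and the substitution $x\mapsto(x+x^*)/2$ give $\E e^{(f(X)-f(x^*))/2}\le2^d$.
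\end{remark}

\subsection{Error estimates}

Define
\begin{equation}\label{eq:param}
\tau=2Nh\sqrt M,\qquad S=\tau^2\sqrt{1+D/N},\qquad\theta=S\sqrt{\tau+\zeta}.
\end{equation}
Thus $\tau$ is the duration of a sweep in units of $M^{-1/2}$.

\begin{theorem}\label{thm:energy}
Let Assumptions~\ref{a:smooth} and~\ref{a:noise} hold, with $\tau\le1/4$ and $\theta\le1$. Start from $\bar\pi$ and perform $J$ sweeps with independent permutations. The velocity may be redrawn after any prescribed sweeps. Let $W_j$ be the sum of the changes in $H$ during the first $j$ sweeps. For all $p\ge2$ and $a\in(0,1]$,
\begin{equation}\label{eq:tail}
\PP\Big(\max_{j\le J}|W_j|>a\Big)\le\Big(\frac{Cp^4(1+J\tau)\,\theta}{a}\Big)^p .
\end{equation}
In particular, if $L\tau\le1$, the stationary rejection probability of SMS-HMC is at most $C\theta$.
\end{theorem}

A trajectory of duration $M^{-1/2}$ costs $O(N/\tau)$. It is therefore accepted with constant probability at cost $O(\cC)$, where
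\begin{equation}\label{eq:cost}
\cC=N+N^{4/5}D^{1/5}+N^{3/4}(\zeta D)^{1/4}\ \le\ 2\big(N+N^{3/4}D^{1/4}\big).
\end{equation}

\begin{remark}
If the second and third derivatives both grow linearly with $N$, as in the scaling used by Paulin et al.\ (2025), then $\zeta$ is of order $N^{-1/2}$. The last term of $\cC$ becomes $N^{5/8}D^{1/4}$. For quadratic $f_i$ we may take $\zeta=1/N$, and it becomes $N^{1/2}D^{1/4}$. If one permutation is kept for the whole trajectory, cost $O(N+N^{3/4}D^{1/4})$ still gives a constant acceptance rate (Remark~\ref{rem:fixed}).
\end{remark}

\begin{remark}
Since $|\nabla H|$ is of order $\sqrt d$, a bound on the path error alone loses a factor $\sqrt d$ in the energy. We avoid this loss by a Gaussian integration by parts in the velocity at the time of each kick. The resulting traces are individually too large. To leading order, their sum is the square of a quadrature error that the symmetry of the sweep makes small.
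\end{remark}

\subsection{Convergence of the sampler}

Here $L$ is chosen so that $L\tau\in[1/4,1/2]$, and $\varepsilon\in(0,1/2)$. The lazy kernel is $(I+P)/2$.

\begin{theorem}\label{thm:mix}
Let Assumptions~\ref{a:smooth} and~\ref{a:noise} hold, and let $\kappa\ge1$. In each case below there is a stepsize for which the output is within total variation distance $\varepsilon$ of $\pi$.

\emph{(a) Warm start.} Suppose that every measurable partition $A_1,A_2,A_3$ of $\R^d$ satisfies
\begin{equation}\label{eq:iso}
\pi(A_3)\ge\sqrt{M/\kappa}\;\mathrm{dist}(A_1,A_2)\,\pi(A_1)\pi(A_2).
\end{equation}
Start from a law $\mu\le\beta\pi$ and put $\ell=\log(2\kappa D\beta/\varepsilon)$. Run $O(\kappa\ell)$ lazy iterations of SMS-HMC. The cost is $O(\kappa\ell^3\cC)$.

\emph{(b) Cold start.} Suppose that each $f_i$ is $(M/\kappa)$-strongly convex, and let $x^*$ minimize $f$. Start from any $x_0$ and put $\ell=\log\big(2\kappa D(1+\sqrt M|x_0-x^*|)/\varepsilon\big)$. Run $O(\kappa\ell)$ iterations without the Metropolis test, then $O(\kappa\ell)$ lazy iterations with it. The cost is $O(\kappa^{3/2}\ell^4\cC)$.
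\end{theorem}

Paulin et al.\ (2025) treat non-convex posteriors by adding a quadratic penalty around a fixed centre, which changes the target. Redrawing the centre around the current sample restores the target, and gives the proximal sampler of Lee, Shen and Tian (2021). Combining it with Theorem~\ref{thm:mix}(b) removes both convexity and Assumption~\ref{a:noise}.

\begin{corollary}\label{cor:lsi}
Let Assumption~\ref{a:smooth} hold. Suppose that, for some $\kappa\ge1$ and all $\mu$,
\[
\KL(\mu\|\pi)\le\frac{\kappa}{2M}\int\Big|\nabla\log\frac{d\mu}{d\pi}\Big|^2d\mu .
\]
Start from $\mu_0$ with $\KL(\mu_0\|\pi)\le K_0$, and put $\ell=\log(2\kappa d(1+K_0)/\varepsilon)$. The proximal sampler, implemented by SMS-HMC with control variates, reaches total variation distance $\varepsilon$ at cost $O(\kappa\ell^5\cC)$, with $D=d$ in \eqref{eq:cost}. In particular, the cost is $O\big(\kappa\ell^5(N+N^{3/4}d^{1/4})\big)$.
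\end{corollary}

\subsection{Optimality among all orderings}

The next result applies to any ordering in the sense of Section~\ref{sec:general}. This includes independent minibatches, random reshuffling and deterministic cycles.

\begin{theorem}\label{thm:lower}
Let $N,K\ge2$, $T=Kh\le1$ and $\zeta\in[1/N,1]$, and put
\[
\Xi=\zeta d\,T^4h^4\min(N,K)^3 .
\]
For every ordering there are $\frac18$-strongly convex $f_1,\dots,f_N$, satisfying Assumptions~\ref{a:smooth} and~\ref{a:noise} with $M=1$ and $D\le Cd$, such that the following hold.

\emph{(a)} The stationary acceptance probability is at most $Ce^{-c\Xi}$. Every invariant law $\pi_h$ of $Q$ has $\TV(\pi_h,\pi)\ge\frac12-Ce^{-c\Xi}$.

\emph{(b)} If the ordering is invariant under reversal, there is an initial law $\mu\le2\pi$ from which $P$, or its lazy version, needs cost at least $c\big(N+N^{3/4}(\zeta d)^{1/4}\big)$ to reach total variation distance $c$.

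When $\zeta=1$, the $f_i$ can also be chosen to share their minimizer.
\end{theorem}

For $\zeta=1$, bounded $\kappa$ and $D=O(d)$, Theorems~\ref{thm:mix} and~\ref{thm:lower} show that the optimal cost is $N+N^{3/4}d^{1/4}$ up to logarithms, for all $N\ge2$ and all $d$. For smaller $\zeta$ they match when $d\le N$ or $d\ge N\zeta^{-5}$.

\begin{remark}
Take $\zeta=1$, $T=1/2$ and $d\ge N$. By part (a), the unadjusted chain needs $K\ge cN^{3/4}d^{1/4}$ merely to have bias below $1/4$. At that cost, Theorem~\ref{thm:energy} already allows the bias to be removed. This is a worst-case statement about the full distribution. Low-dimensional averages, such as the calibration scores compared by Paulin et al.\ (2025), can remain accurate at much larger unadjusted stepsizes.
\end{remark}

\section{Conclusion}\label{sec:conc}

Symmetric minibatch splitting makes exact HMC cheaper by a power of the number of minibatches, and no data-independent ordering does better in the worst case. Two questions remain. We have no matching lower bound for the middle term of \eqref{eq:cost}, which matters only when $N<D<N\zeta^{-5}$. Our lower bound also does not cover orderings learned from the data, trajectories longer than $M^{-1/2}$, or integrators other than \eqref{eq:step}.

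\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Beskos, A., Pillai, N., Roberts, G., Sanz-Serna, J.~M. and Stuart, A. (2013). Optimal tuning of the hybrid Monte Carlo algorithm. \emph{Bernoulli} 19.

Betancourt, M. (2015). The fundamental incompatibility of scalable Hamiltonian Monte Carlo and naive data subsampling. \emph{ICML}.

Bou-Rabee, N. and Eberle, A. (2023). Mixing time guarantees for unadjusted Hamiltonian Monte Carlo. \emph{Bernoulli} 29.

Chen, F., Chewi, S., Daskalakis, C. and Rakhlin, A. (2026). High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342.

Chen, Y., Chewi, S., Salim, A. and Wibisono, A. (2022). Improved analysis for a proximal algorithm for sampling. \emph{COLT}.

Chen, Y. and Gatmiry, K. (2023). When does Metropolized Hamiltonian Monte Carlo provably outperform Metropolis-adjusted Langevin algorithm? arXiv:2304.04724.

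Chen, Z. and Vempala, S. (2022). Optimal convergence rate of Hamiltonian Monte Carlo for strongly logconcave distributions. \emph{Theory of Computing} 18.

Cobb, A. and Jalaian, B. (2021). Scaling Hamiltonian Monte Carlo inference for Bayesian neural networks with symmetric splitting. \emph{UAI}.

Cousins, B. and Vempala, S. (2014). A cubic algorithm for computing Gaussian volume. \emph{SODA}.

Garriga-Alonso, A. and Fortuin, V. (2021). Exact Langevin dynamics with stochastic gradients. arXiv:2102.01691.

Lee, Y.~T., Shen, R. and Tian, K. (2021). Structured logconcave sampling with a restricted Gaussian oracle. \emph{COLT}.

Lov\'asz, L. and Simonovits, M. (1993). Random walks in a convex body and an improved volume algorithm. \emph{Random Structures \& Algorithms} 4.

Maurey, B. (1979). Construction de suites sym\'etriques. \emph{C. R. Acad. Sci. Paris} 288.

Neal, R. (2011). MCMC using Hamiltonian dynamics. In \emph{Handbook of Markov Chain Monte Carlo}.

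OpenAI (2026). Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math.

Paulin, D., Whalley, P.~A., Chada, N.~K. and Leimkuhler, B. (2025). Sampling from Bayesian neural network posteriors with symmetric minibatch splitting Langevin dynamics. \emph{AISTATS}. arXiv:2410.19780.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability} 22.

Ramer, R. (1974). On nonlinear transformations of Gaussian measures. \emph{Journal of Functional Analysis} 15.

Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. \emph{Journal of Theoretical Probability} 22.

Shaw, L. and Whalley, P.~A. (2025). Randomised splitting methods and stochastic gradient descent. arXiv:2504.04274.

Welling, M. and Teh, Y.~W. (2011). Bayesian learning via stochastic gradient Langevin dynamics. \emph{ICML}.

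Zhang, M.~S., Altschuler, J.~M. and Chewi, S. (2026). Algorithmic warm starts for Hamiltonian Monte Carlo. arXiv:2603.22741.

Zhang, R., Cooper, A.~F. and De Sa, C. (2020). AMAGOLD: Amortized Metropolis adjustment for efficient stochastic gradient MCMC. \emph{AISTATS}.
\par}

\appendix
\newpage
\begin{center}\Large\bf Supplementary Materials\end{center}

Rescaling position and time by $\sqrt M$, we take $M=1$ throughout. We regard a sequence of steps \eqref{eq:step} as a path $z_t=(x_t,v_t)$ with $\dot x=v$, in which $v$ jumps by $-h\nabla f_{i_k}(x_{t_k})$ at time $t_k=(k-\frac12)h$. Then
\begin{equation}\label{eq:volterra}
x_t=x_0+tv_0-h\sum_k(t-t_k)_+\nabla f_{i_k}(x_{t_k}).
\end{equation}

\section{Preliminary estimates}

Consider one sweep on $[0,\tau]$. Let $\sigma(i)$ be the place of minibatch $i$ in the forward half, so that $i$ is used at times $t_{\sigma(i)}$ and $\tau-t_{\sigma(i)}$. Write $\E_\sigma$ for the average over $\sigma$ alone. Let $F=(F_i(t))_{i\le N}$ be a random family of paths in a Euclidean space, independent of $\sigma$, with mean $\bar F=N^{-1}\sum_iF_i$. Define
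\[
\cE_tF=h\sum_{t_k\le t}F_{i_k}(t_k)-\int_0^t\bar F(s)\,ds,\qquad
[F]_p=\sup_{t\le\tau}\Big\|\Big(\frac1N\sum_i|F_i(t)|^2\Big)^{1/2}\Big\|_p .
\]

\begin{lemma}\label{lem:quad}
Let $p\ge2$, $t\le\tau$ and $k\le2N$. Whenever the derivatives shown are continuous,
\begin{align}
\|\cE_tF\|_p&\le C\sqrt{p/N}\,\tau\,([F]_p+\tau[F']_p),\label{q1}\\
\|\cE_\tau F\|_p&\le C\sqrt{p/N}\,\tau^{r+1}[F^{(r)}]_p,\qquad r=1,2,\label{q2}\\
\big\|\E_\sigma\big|\E_\sigma[\cE_tF\mid i_k]\big|\big\|_p&\le Ch\,([F]_p+\tau[F']_p),\label{q3}\\
\|\E_\sigma\cE_\tau F\|_p&\le Ch^2\tau[F'']_p .\label{q4}
\end{align}
\end{lemma}

\begin{proof}
Condition on $F$. Put $m_i=|F_i(0)|+\int_0^\tau|F_i'|$ and $m=(N^{-1}\sum_im_i^2)^{1/2}$. Minkowski's inequality gives $\|m\|_p\le[F]_p+\tau[F']_p$.

The mean $\E_\sigma\cE_tF$ is the error of the midpoint rule for $\bar F$, together with at most half a cell. Its norm is at most $2hm$. At $t=\tau$ it is at most $Ch^2\int_0^\tau|\bar F''|$, which proves \eqref{q4}.

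For the fluctuation we use the martingale of Maurey (1979). Label the minibatches so that $m_1\ge\dots\ge m_N$, and reveal $\sigma(1),\sigma(2),\dots$ in turn. Minibatch $i$ contributes a vector of norm at most $2hm_i$ to the sum in $\cE_tF$. Exchanging its place with that of a later minibatch changes the sum by at most $8hm_i$, so this bounds the $i$th martingale difference. The Hilbert-space Azuma inequality (Pinelis, 1994) gives the tail bound $2\exp(-u^2/(128h^2Nm^2))$ at level $u$. Since $h\sqrt N=\tau/(2\sqrt N)$, we obtain \eqref{q1}.

If every $F_i$ is affine, then $hF_i(s)+hF_i(\tau-s)=N^{-1}\int_0^\tau F_i$, and so $\cE_\tau F=0$. Subtracting from each $F_i$ its Taylor polynomial of degree $r-1$ and applying \eqref{q1} proves \eqref{q2}.

Finally, let $N\ge2$ and condition on $i_k=i$. This changes the mean of two terms of the sum by $h(F_i-\bar F)$, and the mean of each of the other $2N-2$ terms by $h(\bar F-F_i)/(N-1)$, at the respective times. The total change is at most $4h(m_i+m)$. Averaging over $i$ proves \eqref{q3}. For $N=1$ the conditioning has no effect.
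\end{proof}

The next lemma uses the Gaussian change of variables formula, in the form associated with Ramer (1974).

\begin{lemma}\label{lem:gauss}
Let $V\sim\mathcal N(0,I_d)$, let $w:\R^d\to\R^d$ be $C^1$, and put $\cD w=V\cdot w(V)-\tr\nabla w(V)$. If $\lambda>0$ and $\lambda\sup\|\nabla w\|_{\op}\le1/2$, then for $p\ge2$,
\[
\|\cD w\|_p\le\lambda\big(\|w(V)\|_{2p}^2+\|\nabla w(V)\|_{2p}^2\big)+Cp/\lambda .
\]
If $\sup\|\nabla w\|_{\op}\le1/2$, the relative entropy of $V+w(V)$ with respect to $V$ is at most $\E(|w(V)|^2+|\nabla w(V)|^2)$.
\end{lemma}

\begin{proof}
For $\|B\|_{\op}\le1/2$, the series for the logarithm gives $\log\det(I+B)\ge\tr B-|B|^2$. The maps $v\mapsto v\pm\lambda w(v)$ are diffeomorphisms. Changing variables, with $G=|w|^2+|\nabla w|^2$, gives
\[
1=\E\big[e^{\mp\lambda V\cdot w-\lambda^2|w|^2/2}\det(I\pm\lambda\nabla w)\big]\ge\E e^{\mp\lambda\cD w-\lambda^2G}.
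\]
Thus $\PP(\lambda|\cD w|>\lambda^2G+u)\le2e^{-u}$, which proves the first claim. The relative entropy in the second claim equals $\E[V\cdot w+|w|^2/2-\log\det(I+\nabla w)]$, and $\E\cD w=0$.
\end{proof}

\section{Energy error bounds}

\begin{proposition}\label{prop:sweep}
Under the hypotheses of Theorem~\ref{thm:energy}, let $\Delta=H(z_\tau)-H(z_0)$ be the energy error of one sweep from $z_0\sim\bar\pi$. For $p\ge2$,
\[
\|\Delta\|_p\le Cp^3\tau(S+\theta^2)\le Cp^3\sqrt\tau\,\theta,\qquad\|\E_\sigma\Delta\|_p\le Cp^3\tau\theta .
\]
\end{proposition}

\begin{proof}
Let $Z_t=(X_t,V_t)$ be the exact Hamiltonian flow of $H$ from $z_0$. For each $t$, it has law $\bar\pi$ and is independent of $\sigma$. Put
\[
\delta_t=x_t-X_t,\quad g_i(t)=\nabla f_i(X_t),\quad A_i(t)=\nabla^2f_i(X_t),\quad\bar A(t)=\nabla^2f(X_t),
\]
\[
\hat A_k=\nabla^2f_{i_k}(x_{t_k}),\qquad r_k=\nabla f_{i_k}(x_{t_k})-g_{i_k}(t_k).
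\]
We use repeatedly that $\sqrt\tau S\le\theta$ and $S/\sqrt N\le\sqrt\zeta S\le\theta$.

\medskip\noindent\textbf{Moments along the exact flow.}
With $T_i=\nabla^3f_i(X_t)$,
\[
g_i'=A_iV,\qquad g_i''=T_i[V,V]-A_i\nabla f,\qquad A_i'=T_i[V],
\]
\[
(V\cdot g_i)''=T_i[V,V,V]-3V\cdot A_i\nabla f-V\cdot\bar Ag_i .
\]
Assumption~\ref{a:smooth} gives $|T_i[u]|\le\zeta|u|$ for vectors $u$. Hence $|T_i|\le\zeta\sqrt d$, and the partial trace $T_i[I]$ also has norm at most $\zeta\sqrt d$. Conditionally on $X_t$,
\[
\E|T_i[V]|^2=|T_i|^2,\quad\E|T_i[V,V]|^2=|T_i[I]|^2+2|T_i|^2,\quad\E\,T_i[V,V,V]^2=9|T_i[I]|^2+6|T_i|^2 .
\]
A Hilbert-valued Gaussian polynomial of degree at most $j$ has $L^p$ norm at most $p^{j/2}$ times its $L^2$ norm. Together with Assumption~\ref{a:noise}, this gives
\begin{equation}\label{eq:mom}
\begin{gathered}
{}[g]_p+[g']_p+[A]_p\le C\sqrt{pD},\qquad[A']_p\le\zeta\sqrt{pD},\\
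{}[g'']_p\le Cp\sqrt D,\qquad[(V\cdot g)'']_p\le Cp^{3/2}\sqrt D .
\end{gathered}
\end{equation}

\medskip\noindent\textbf{Path error.}
We have $|r_k|\le|\delta_{t_k}|$ and
\begin{equation}\label{eq:path}
v_t-V_t=-\cE_tg-h\sum_{t_k\le t}r_k,\qquad
\delta_t=-\int_0^t\cE_sg\,ds-h\sum_k(t-t_k)_+r_k .
\end{equation}
The last sum is at most $\tau^2\sup_t|\delta_t|$ in norm, so $\sup_t|\delta_t|\le2\int_0^\tau|\cE_sg|\,ds$. Moreover, $\int_0^\tau\cE_sg\,ds=\cE_\tau[(\tau-\cdot)g]$. Applying \eqref{q1}, and then \eqref{q2} with $r=2$ to $g$ and $(\tau-\cdot)g$, yields
\begin{equation}\label{eq:strong}
\big\|\sup_t|\delta_t|\big\|_p\le CpS,\qquad\|z_\tau-Z_\tau\|_p\le Cp^{3/2}\tau S .
\end{equation}

\medskip\noindent\textbf{Jacobian error.}
Let $d\hat A$ be the matrix measure with mass $h\hat A_k$ at $t_k$. Define the symmetric matrices
\[
U(t)=h\sum_{t_k\le t}\hat A_k-\int_0^t\bar A(s)\,ds,\qquad Y(t)=\int_0^tU(s)\,ds .
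\]
Then $|U(t)-\cE_tA|\le\zeta\tau\sup_s|\delta_s|$. Since $\cE_\tau$ annihilates affine families,
\[
\int_0^\tau\cE_tA\,dt=\cE_\tau\big[(\tau-\cdot)(A-A(0))\big].
\]
The derivative of the family on the right has $[\cdot]_p$ norm at most $2\tau[A']_p$. By \eqref{q1}, and by \eqref{q2} with $r=1$,
\begin{equation}\label{eq:U}
\sup_t\|U(t)\|_p\le CpS/\tau,\qquad\|U(\tau)\|_p\le Cp\zeta S,\qquad\|Y(\tau)\|_p\le Cp\tau S .
\end{equation}

For fixed $\sigma$ and $t$, regard $z_t$ as a function of $Z_t$, by inverting the exact flow. Put
\[
R(t)=\frac{\partial z_t}{\partial z_0}\Big(\frac{\partial Z_t}{\partial z_0}\Big)^{-1}-I
=\begin{pmatrix}R_{xx}&R_{xv}\\R_{vx}&R_{vv}\end{pmatrix}.
\]
Thus $R_{xv}(t)=\partial\delta_t/\partial V_t$, with $X_t$ held fixed. The two variational equations give $R(0)=0$ and
\begin{equation}\label{eq:R}
\begin{aligned}
dR_{xx}&=(R_{vx}+R_{xv}\bar A)\,dt,&
dR_{xv}&=(R_{vv}-R_{xx})\,dt,\\
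dR_{vx}&=-dU-d\hat A\,R_{xx}+R_{vv}\bar A\,dt,\qquad&
dR_{vv}&=-d\hat A\,R_{xv}-R_{vx}\,dt .
\end{aligned}
\end{equation}
The blocks $R_{xx}$ and $R_{xv}$ are continuous, so the products with $d\hat A$ are unambiguous.

Let $u,\rho_{xx},\rho_{xv},\rho_{vx},\rho_{vv}$ be the suprema over $t$ of the $L^p$ norms of $U$ and of the four blocks. Put $\rho=\rho_{xx}+\rho_{vv}$. Integrating \eqref{eq:R},
\[
\rho_{vx}\le u+\tau\rho,\qquad\rho\le2\tau(\rho_{vx}+\rho_{xv}),\qquad\rho_{xv}\le\tau\rho .
\]
As $\tau\le1/4$, it follows that $\rho\le3\tau u$ and $\rho_{xv}\le3\tau^2u$. Substituting back gives $\|R_{vx}+U\|_p\le3\tau^2u$, and then $\|R_{vv}-R_{xx}-2Y\|_p\le C\tau^3u$. The same inequalities hold pointwise in operator norm, where $\|U(t)\|_{\op}\le2\tau$. Consequently,
\begin{equation}\label{eq:Rbounds}
\|R_{xv}(t)\|_{\op}\le6\tau^3,\qquad\|R_{xv}(t)\|_p\le Cp\tau S,\qquad\|R_{xv}'(t)-2Y(t)\|_p\le Cp\tau^2S .
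\end{equation}

\medskip\noindent\textbf{Decomposition of the energy error.}
Let
\[
\Lambda_t=\nabla H(Z_t)\cdot(z_t-Z_t)=\nabla f(X_t)\cdot\delta_t+V_t\cdot(v_t-V_t).
\]
The exact flow conserves $H$, so $|\Delta-\Lambda_\tau|\le|z_\tau-Z_\tau|^2/2$. By \eqref{eq:strong}, this has $L^p$ norm at most $Cp^3\tau\theta^2$.

Put $w_t=\bar A(t)\delta_t$. Between kicks, $\dot\Lambda_t=V_t\cdot(\nabla f(X_t)+w_t)$. At $t_k$, the jump of $\Lambda$ is $-hV_{t_k}\cdot(g_{i_k}(t_k)+r_k)$. Hence
\[
\Lambda_\tau=-\cE_\tau[V\cdot g]+\int_0^\tau V_t\cdot w_t\,dt-h\sum_kV_{t_k}\cdot r_k .
\]
Let $\cD_t$ be the operator of Lemma~\ref{lem:gauss} in the variable $V_t$, with $X_t$ and $\sigma$ fixed. The Jacobians of $w_t$ and $r_k$ in the respective velocities are $\bar A(t)R_{xv}(t)$ and $\hat A_kR_{xv}(t_k)$. Therefore
\[
\Lambda_\tau=-\cE_\tau[V\cdot g]+\int_0^\tau\cD_tw_t\,dt-h\sum_k\cD_{t_k}r_k-\int_0^\tau\tr\big(dU\,R_{xv}\big).
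\]
Integrate the last term by parts. Since $2\tr(UY)=(|Y|^2)'$,
\[
-\int_0^\tau\tr(dU\,R_{xv})
=-\tr\big(U(\tau)R_{xv}(\tau)\big)+|Y(\tau)|^2+\int_0^\tau\tr\big(U(R_{xv}'-2Y)\big)\,dt .
\]
By \eqref{eq:U}, \eqref{eq:Rbounds} and H\"older's inequality, its $L^p$ norm is at most $Cp^2(\zeta\tau S^2+\tau^2S^2)=Cp^2\tau\theta^2$. We have shown that
\begin{equation}\label{eq:decomp}
\Delta=-\cE_\tau[V\cdot g]+\int_0^\tau\cD_tw_t\,dt-h\sum_k\cD_{t_k}r_k+\Gamma,\qquad\|\Gamma\|_p\le Cp^3\tau\theta^2 .
\end{equation}

\medskip\noindent\textbf{Size of the error.}
By \eqref{q2} and \eqref{eq:mom}, the first term in \eqref{eq:decomp} has $L^p$ norm at most $Cp^2\tau S$. Apply Lemma~\ref{lem:gauss} conditionally on $(X_t,\sigma)$, with $\lambda=1/(4S)$. This is allowed by \eqref{eq:Rbounds}, because $S\ge\tau^2$. With \eqref{eq:strong} and \eqref{eq:Rbounds}, it bounds both $\|\cD_tw_t\|_p$ and $\|\cD_{t_k}r_k\|_p$ by $Cp^2S$. This proves the first assertion.

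\medskip\noindent\textbf{Mean over permutations.}
By \eqref{q4}, $\|\E_\sigma\cE_\tau[V\cdot g]\|_p\le Cp^{3/2}\tau h^2\sqrt D\le Cp^{3/2}\tau\theta$.

Next, $|r_k-A_{i_k}(t_k)\delta_{t_k}|\le\zeta|\delta_{t_k}|^2$. In the expression \eqref{eq:path} for $\delta_t$, the last sum has $L^p$ norm at most $Cp\tau^2S$. For the integral, condition on $i_k$ and use \eqref{q3} and $\|A_i\|_{\op}\le1$. This gives
\[
\|\E_\sigma w_t\|_p+\|\E_\sigma r_k\|_p\le C\big(\tau h\sqrt{pD}+p\tau^2S+p^2\zeta S^2\big)\le Cp^2\theta .
\]
The velocity Jacobians of these averages have operator norm at most $6\tau^3$, and $L^p$ norm at most $Cp\tau S\le Cp\theta$. The finite average $\E_\sigma$ commutes with $\cD_t$, because the exact flow does not depend on $\sigma$. Since $\theta\ge\tau^{5/2}$, Lemma~\ref{lem:gauss} applies with $\lambda=1/(6p\theta)$. It gives
\[
\|\E_\sigma\cD_tw_t\|_p+\|\E_\sigma\cD_{t_k}r_k\|_p\le Cp^3\theta .
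\]
Averaging \eqref{eq:decomp} over $\sigma$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:energy}]
Let $z^{(j)}$ be the state after $j$ sweeps and any subsequent refreshment. For every $\varphi\ge0$,
\begin{equation}\label{eq:work}
\E\big[e^{-W_j}\varphi(z^{(j)})\big]=\int\varphi\,d\bar\pi .
\end{equation}
This form of Jarzynski's identity follows by induction. A refreshment preserves $\bar\pi$, and a volume-preserving bijection $\Phi$ satisfies $\int e^{H-H\circ\Phi}\,\varphi\circ\Phi\,d\bar\pi=\int\varphi\,d\bar\pi$. In particular, the law of $z^{(j)}$ restricted to $\{W_j\le1\}$ is at most $e\,\bar\pi$.

Let $\nu$ be the first $j$ with $|W_j|>a$, and put $\xi_j=(W_j-W_{j-1})\mathbf 1\{j\le\nu\}$. Let $\bar\xi_j$ be the conditional mean of $\xi_j$ given everything before sweep $j$. On $\{j\le\nu\}$ we have $W_{j-1}\le1$, and the next permutation is independent of the past. Proposition~\ref{prop:sweep} therefore gives
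\[
\|\xi_j\|_p\le Cp^3\sqrt\tau\,\theta,\qquad\|\bar\xi_j\|_p\le Cp^3\tau\theta .
\]
Martingale differences $d_j$ satisfy $\|\sum_jd_j\|_p^2\le(p-1)\sum_j\|d_j\|_p^2$ (Rio, 2009). Applying this to $\xi_j-\bar\xi_j$,
\[
\|W_{\min(J,\nu)}\|_p\le Cp^4\big(\sqrt{J\tau}+J\tau\big)\theta .
\]
Markov's inequality proves \eqref{eq:tail}. The rejection probability is at most $\int_0^1\PP(|W_L|>a)\,da$. By \eqref{eq:tail} with $p=2$, this is at most $\int_0^1\min\{1,(C\theta/a)^2\}\,da\le C\theta$.
\end{proof}

\begin{remark}\label{rem:fixed}
For a fixed volume-preserving bijection $\Phi$, the stationary rejection probability equals $\TV(\Phi_\#\bar\pi,\bar\pi)$. This quantity is subadditive under composition. Suppose that one uniform permutation is repeated $L$ times, with $\tau\le1/4$ and $S\le1/2$. The rejection probability is then at most $L\,\E|\Delta|\le CL\tau S$.
\end{remark}

\section{Convergence of SMS-HMC}

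The following lemma adapts the one-shot coupling of Bou-Rabee and Eberle (2023) and Chen and Gatmiry (2023), and the contraction argument of Chen and Vempala (2022). We include the proof because the potential changes from step to step.

\begin{lemma}\label{lem:couple}
Let Assumption~\ref{a:smooth} hold and let $T=Kh\in[1/4,1/2]$. For every ordering,
\[
\TV(Q(x,\cdot),Q(y,\cdot))\le C|x-y| .
\]
If each $f_i$ is $\kappa^{-1}$-strongly convex, trajectories from $x$ and $y$ with the same initial velocity and minibatches satisfy $|x_T-y_T|^2\le(1-\frac1{50\kappa})|x-y|^2$.
\end{lemma}

\begin{proof}
Fix the minibatches. The weights $\omega_k=h(T-t_k)$ sum to $T^2/2\le1/8$. Differentiating \eqref{eq:volterra} gives
\[
\|\partial_xx_t\|_{\op}\le8/7,\qquad\|\partial_vx_t\|_{\op}\le8T/7,\qquad\|\partial_vx_T-TI\|_{\op}\le T/7 .
\]
Thus $v\mapsto x_T(x,v)$ is a diffeomorphism. Define $w$ by $x_T(y,v+w(v))=x_T(x,v)$. Then $|w|\le C|x-y|$, and the two paths remain within $C|x-y|$ of each other. Their Hessians at each kick differ by at most $C|x-y|$ in Frobenius norm. By the differentiated form of \eqref{eq:volterra}, so do their Jacobians $\partial_vx_T$. Hence $|\nabla w|\le C|x-y|$. For small $|x-y|$, Lemma~\ref{lem:gauss} and Pinsker's inequality prove the first claim. For larger $|x-y|$ it is trivial.

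For the second claim, put $\eta_t=x_t-y_t$, and let $\gamma_k$ be the difference of the gradients at step $k$. Set $A=\sum_k\omega_k\gamma_k\cdot\eta_{t_k}$ and $G=\sum_k\omega_k|\gamma_k|$. Co-coercivity gives $|\gamma_k|^2\le\gamma_k\cdot\eta_{t_k}$, so $G^2\le A/8$. Also $|\eta_t-\eta_0|\le G\le|\eta_0|/7$. Therefore
\[
|\eta_T|^2\le|\eta_0|^2-2A+3G^2\le|\eta_0|^2-A .
\]
Strong convexity gives $A\ge\kappa^{-1}(T^2/2)(6/7)^2|\eta_0|^2\ge|\eta_0|^2/(50\kappa)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
For any $\theta_0\le1$, the choice $\tau=c\sqrt{\theta_0}\,N/\cC$ ensures $\tau\le1/4$ and $\theta\le\theta_0$. An iteration then costs $O(\cC/\sqrt{\theta_0})$.

(a) Take $p=C\ell$ and $\theta_0=cp^{-4}$. Theorem~\ref{thm:energy} gives $\PP(|W_L|>1/8)\le e^{-p}$. Let $\Omega$ be the set of positions at which the rejection probability is at most $1/4$. Markov's inequality gives $\pi(\Omega^c)\le8e^{-p}$. By Lemma~\ref{lem:couple}, there is a universal $r_0>0$ such that $\TV(P(x,\cdot),P(y,\cdot))\le3/4$ whenever $x,y\in\Omega$ and $|x-y|\le r_0$.

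Let $\pi(A)\le1/2$, and put $\Psi=\int_AP(x,A^c)\,d\pi=\int_{A^c}P(x,A)\,d\pi$. Define
\[
A_1=\{x\in A\cap\Omega:P(x,A^c)<1/8\},\qquad A_2=\{x\in A^c\cap\Omega:P(x,A)<1/8\},
\]
and let $A_3$ be the rest of $\R^d$. Then $\mathrm{dist}(A_1,A_2)\ge r_0$ and $\pi(A_3)\le16\Psi+8e^{-p}$. Either $\pi(A_3)\ge\pi(A)/2$, or else $\pi(A_1)\ge\pi(A)/2$ and $\pi(A_2)\ge1/4$. Using \eqref{eq:iso} in the latter case, we obtain in both cases
\[
\Psi\ge c\kappa^{-1/2}(\pi(A)-s),\qquad s=C\sqrt\kappa\,e^{-p}.
\]
Thus the lazy chain has $s$-conductance $\phi_s\ge c\kappa^{-1/2}$. By Lov\'asz and Simonovits (1993), its distance from $\pi$ after $n$ steps from $\mu\le\beta\pi$ is at most $\beta s+\beta(1-\phi_s^2/2)^n$. This is at most $\varepsilon$ for $n=O(\kappa\ell)$. Each step costs $O(\ell^2\cC)$.

(b) For $X\sim\pi$, strong convexity gives $\E|X-x^*|^2\le\kappa d$. Apply the contraction of Lemma~\ref{lem:couple} for $n-1$ iterations, and its total variation bound for the last. For some $n=O(\kappa\ell)$ this gives $\TV(\delta_{x_0}Q^n,\pi Q^n)\le\varepsilon/4$.

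Take $p=C\ell$ and $\theta_0=c/(np^4)$. Theorem~\ref{thm:energy} with $J=nL$ gives $\PP(W_J>1)\le\varepsilon/4$. By \eqref{eq:work}, the law $\pi Q^n$ is within $\varepsilon/4$ of a probability measure bounded by $4\pi$, namely the law conditioned on $\{W_J\le1\}$.

Strong convexity implies \eqref{eq:iso} with $3\kappa$ in place of $\kappa$ (Cousins and Vempala, 2014). The proof of (a), with $\beta=4$ and accuracy $\varepsilon/2$, now applies at the same stepsize. Each of the $O(\kappa\ell)$ iterations costs $O(\sqrt\kappa\,\ell^{5/2}\cC)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lsi}]
The ideal proximal sampler draws $y\sim\mathcal N(x,I_d/2)$, and then draws a new $x$ from the density proportional to $e^{-f^y}$, where $f^y(x)=f(x)+|x-y|^2$. After $n$ iterations its relative entropy is at most $K_0(1+\frac1{2\kappa})^{-2n}$ (Chen, Chewi, Salim and Wibisono, 2022). Hence $n=O(\kappa\ell)$ iterations give distance $\varepsilon/3$.

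Integration by parts gives $\int|\nabla f|^2d\pi\le d$. The log-Sobolev inequality implies Talagrand's inequality $\mathcal W_2^2(\mu,\pi)\le2\kappa\KL(\mu\|\pi)$. Along the ideal chain we thus have $\E|\nabla f(y)|^2\le C(d+\kappa K_0)$. With probability at least $1-\varepsilon/3$, all $n$ centres satisfy $|\nabla f(y)|\le e^{C\ell}$.

The functions $f_i^y=f_i+|\cdot-y|^2$ have Hessians between $I$ and $3I$. For a centre as above, $O(\ell)$ full gradient steps from $y$ find $\hat x$ with $|\nabla f^y(\hat x)|\le1$. Put
\[
\tilde f_i(x)=f_i^y(x)-\big(\nabla f_i^y(\hat x)-\nabla f^y(\hat x)\big)\cdot x .
\]
These functions average to $f^y$, and each can be evaluated at cost $O(1)$. They satisfy Assumption~\ref{a:smooth} with $M=3$ and the same $\zeta$. Also $|\nabla\tilde f_i(x)|\le1+3|x-\hat x|$, so strong log-concavity gives Assumption~\ref{a:noise} with $D=O(d)$.

Starting at $\hat x$, Theorem~\ref{thm:mix}(b) samples $e^{-f^y}$ to accuracy $\varepsilon/(3n)$ at cost $O(\ell^4\cC)$. Coupling the implemented and ideal chains until their first disagreement completes the proof.
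\end{proof}

\section{Lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
A window of $N/2$ steps omits at least half of the minibatches, so every ordering makes the path oscillate. We choose a force with a convex nonlinearity, which turns oscillations of either sign into a displacement in one direction.

\medskip\noindent\textbf{The instance.}
Define $\phi:\R\to\R$ by $\phi(0)=0$ and
\[
\phi'(x)=x/2+q(x),\qquad q(x)=\frac{\sqrt{1+\zeta^2x^2}-1}{4\zeta}.
\]
Then $1/4\le\phi''\le3/4$ and $|\phi'''|\le\zeta/4$. The function $q$ is even and convex, with $q(0)=0$ and $q(x)\ge c\min(\zeta x^2,|x|)$. The law $\pi_1\propto e^{-\phi}$ has second moment at most $4$. Thus $\pi_1((-\infty,-23])\le1/128$.

For a large constant $C_0$ and a small constant $c_0$, put
\[
r=\lceil\min(N,K)/4\rceil,\qquad B=\frac{C_0}{\sqrt\zeta\,T^2h^2r^{3/2}},\qquad d_0=\Big\lfloor\frac{c_0^2d}{4B^2}\Big\rfloor .
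\]
Then $B\ge C_0$ and $c\,\Xi-1\le d_0\le d/2$. Let $\epsilon_{ij}$, for $i\le N$ and $j\le d_0$, be independent uniform signs. Put $b_{ij}=B(\epsilon_{ij}-N^{-1}\sum_l\epsilon_{lj})$ for $j\le d_0$, and $b_{ij}=0$ for $j>d_0$. Define
\begin{equation}\label{eq:instance}
f_i(x)=\sum_{j=1}^d\phi(x_j)+b_i\cdot x .
\end{equation}
Since $\sum_ib_i=0$, the target is $\pi=\pi_1^{\otimes d}$. Since $|b_i|\le c_0\sqrt d$, the assumptions hold with $D\le Cd$.

Fix the sequence $i_1,\dots,i_K$ and one coordinate $j\le d_0$, which we drop from the notation. For a real path $u$, put $\|u\|_*=\sum_kh(T-t_k)|u(t_k)|$. The weights sum to $T^2/2\le1/2$. Let
\[
w(t)=-h\sum_k(t-t_k)_+b_{i_k}.
\]

\medskip\noindent\textbf{Every ordering oscillates.}
Extend $t_k=(k-\frac12)h$ to all integers. For $1\le k\le\lceil K/4\rceil$ we have $k+r\le2\lceil K/4\rceil\le K$, and
\[
w(t_{k+r})-2w(t_k)+w(t_{k-r})=-h^2\sum_{l=1}^K(r-|l-k|)_+b_{i_l}=-Bh^2\sum_{i=1}^N(a_i-\bar a)\epsilon_i .
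\]
Here $a_i$ is the total weight given to minibatch $i$, and $\bar a$ is the mean of the $a_i$. These weights sum to at least $r^2/2$, and at most $2r-1\le3N/4$ of them are nonzero. Hence
\[
\sum_i(a_i-\bar a)^2\ge\Big(\sum_ia_i\Big)^2\Big(\frac1{2r-1}-\frac1N\Big)\ge\frac{r^3}{32}.
\]
Every Rademacher sum $Z$ satisfies Khintchine's inequality $\|Z\|_2\le\sqrt2\,\E|Z|$. Also $h(T-t_l)\ge h^2K/6$ for $l\le2\lceil K/4\rceil$. Summing over $k$ gives
\[
\E\|w\|_*\ge cT^2Bh^2r^{3/2}=cC_0/\sqrt\zeta .
\]
The Minkowski and Khintchine inequalities also give $\E\|w\|_*^2\le2(\E\|w\|_*)^2$. By the Paley--Zygmund inequality,
\begin{equation}\label{eq:osc}
\PP\big(\|w\|_*\ge cC_0/\sqrt\zeta\big)\ge1/8 .
\end{equation}

\medskip\noindent\textbf{Oscillation displaces the endpoint.}
Let $x^+$ and $x^-$ be the paths from $(x_0,v_0)$ for the signs $\epsilon$ and $-\epsilon$. Put $s=|x_0|+|v_0|$, $y=x^++x^-$ and $G=q(x^+)+q(x^-)\ge0$. Adding the two instances of \eqref{eq:volterra} cancels $w$:
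\[
y(t)=2(x_0+tv_0)-h\sum_k(t-t_k)_+\big(y(t_k)/2+G(t_k)\big).
\]
It follows that $\|y\|_*\le\frac12(2s+\frac12\|y\|_*+\|G\|_*)$, so $\|y\|_*\le\frac43s+\frac23\|G\|_*$. Using Jensen's inequality and $q(0)=0$ in the last step,
\[
y(T)\le2s+\tfrac12\|y\|_*-\|G\|_*\le3s-\tfrac23\|G\|_*\le3s-\tfrac23q(\|x^+\|_*).
\]
Moreover, \eqref{eq:volterra} and $|\phi'(x)|\le|x|$ give $\|w\|_*\le2\|x^+\|_*+s$.

At stationarity, $s\le6$ with probability at least $1/2$. Choose $C_0$ large. On this event and the event in \eqref{eq:osc}, we then have $y(T)\le-46$, so at least one of $x^\pm(T)$ is at most $-23$. Both events are invariant under $\epsilon\mapsto-\epsilon$. Therefore $\PP(x^+(T)\le-23)\ge1/32$.

\medskip\noindent\textbf{Combining coordinates.}
Let $\mathcal A$ be the set of points with at least $d_0/64$ of their first $d_0$ coordinates in $(-\infty,-23]$. Given the sequence of minibatches, the coordinates are independent under the joint law of the signs and the initial state. Hoeffding's inequality gives
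\begin{equation}\label{eq:sep}
\pi(\mathcal A)\le Ce^{-c\Xi},\qquad\PP(x_T\notin\mathcal A)\le Ce^{-c\Xi}.
\end{equation}
Average over the ordering, and then fix signs for which the second bound holds.

By volume preservation, the probability of accepting a proposal in $\mathcal A$ is at most $\E[e^{H(z_0)-H(z_T)}\mathbf 1_{\mathcal A}(x_T)]=\pi(\mathcal A)$. Hence the stationary acceptance probability is at most $Ce^{-c\Xi}$. If $\pi_hQ=\pi_h$, then
\[
1-Ce^{-c\Xi}\le\TV(\pi Q,\pi)\le2\,\TV(\pi_h,\pi).
\]
This proves (a).

\medskip\noindent\textbf{Mixing time.}
The last coordinate has no linear term, so $|\partial_df_i(x)|\le|x_d|$. Over a trajectory it therefore moves by at most $CT(|x_d|+|v_d|)$. Put $g(x)=\frac12(\tanh x_d-\int\tanh\,d\pi_1)$. Then $|g|\le1$, $\int g\,d\pi=0$ and $\int g^2d\pi\ge c$. The Cauchy--Schwarz inequality and (a) give
\[
\langle g,(I-P)g\rangle_\pi\le CT^2e^{-c\Xi}.
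\]
Start from $\mu=(1+g)\pi$. Reversibility and the inequality $1-\lambda^n\le n(1-\lambda)$ on $[-1,1]$ give
\[
\int g\,d(\mu P^n)=\langle g,P^ng\rangle_\pi\ge c-CnT^2e^{-c\Xi}.
\]
The same holds for the lazy kernel. Reaching a sufficiently small constant distance thus takes at least $cT^{-2}e^{c\Xi}\ge cT^{-2}(1+\Xi^{1/4})$ iterations. Their cost is at least
\[
c\,(K+N)\Big(1+(\zeta d)^{1/4}\frac{\min(N,K)^{3/4}}{K}\Big)\ge c\big(N+N^{3/4}(\zeta d)^{1/4}\big).
\]
This proves (b).

\medskip\noindent\textbf{A shared minimizer.}
Let $\zeta=1$. Consider a coordinate $j>d_0$ with initial position at least $1$ and initial speed at most $1/8$. By \eqref{eq:volterra} and $|\phi'(x)|\le\frac34|x|$, it remains at least $1/5$ throughout the trajectory. With probability $1-Ce^{-cd}$, a fixed positive fraction of all coordinates are of this kind. Also $\sup_t|x_t|\le C(|x_0|+|v_0|+\sqrt d)$. Hence there are universal $c_1,C_1>0$ such that, with probability $1-Ce^{-cd}$, the whole trajectory satisfies $c_1<|x_t|^2/d<C_1$.

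Fix a smooth function $\chi$, compactly supported in $(0,\infty)$ and equal to $1$ on $[c_1,C_1]$. In \eqref{eq:instance}, replace $b_i\cdot x$ by $(b_i\cdot x)\chi(|x|^2/d)$. With $u=x/\sqrt d$ and $\beta_i=b_i/\sqrt d$, the Hessian of the new term is
\[
2\chi'(|u|^2)(\beta_iu^{\mathsf T}+u\beta_i^{\mathsf T})+(\beta_i\cdot u)\big(2\chi'(|u|^2)I+4\chi''(|u|^2)uu^{\mathsf T}\big).
\]
Its operator norm is at most $Cc_0$. In Frobenius norm it is $Cc_0\sqrt d$-Lipschitz in $u$, and hence $Cc_0$-Lipschitz in $x$. For small $c_0$, the modified $f_i$ are $\frac18$-strongly convex, satisfy both assumptions, and are all minimized at $0$. Their average is unchanged.

The modified and original trajectories agree with probability $1-Ce^{-cd}$. Since $\Xi\le d$, the bounds \eqref{eq:sep} persist. Finally, $\partial_df_i$ still vanishes on $\{x_d=0\}$, so $|\partial_df_i(x)|\le|x_d|$. The proofs of (a) and (b) therefore apply unchanged.
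\end{proof}

\end{document}
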